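# Secant Penalized BFGS In Polynomial Time: A Quasi-Newton Method For Every Convex Function, With Or Without Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that the secant penalized BFGS (SP-BFGS) update of Irwin and Haber gives a polynomial time method for convex minimization. With explicit step sizes and penalty parameters, and two scalar safeguards, SP-BFGS minimizes any convex function of $n$ variables that attains its minimum to accuracy $\varepsilon$ in $O(n^2\log(1/\varepsilon))$ iterations. Each iteration uses one gradient or subgradient and $O(n^2)$ arithmetic operations. The result needs no smoothness, strong convexity, line search, or eigenvalue bounds, and so it covers functions on which standard BFGS is known to fail. The rate survives adversarial gradient noise of unknown size $\bar\epsilon_g$. On $m$-strongly convex functions, the best objective value approaches the level $\bar\epsilon_g^2/m$ above the minimum, or falls below it, whatever the condition number. This level is within a factor of two of what such gradients can certify. We also prove a polynomial bound for the original SP-BFGS routine, with neither safeguard. Finally, for smooth strongly convex functions with Lipschitz Hessian and exact gradients, raising the penalty to infinity gives superlinear convergence after a number of iterations that is logarithmic in the condition number.

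**Keywords:** Quasi-Newton Methods · Secant Condition · Penalty Methods · Nonsmooth Optimization · Complexity · Noise Robust Optimization

## 1 Introduction

Quasi-Newton methods use differences of gradients to learn a change of variables in which a problem becomes easy. One would therefore hope that their cost depends on the number of variables, and hardly at all on conditioning. The global theory does not yet say this. The BFGS method converges on smooth convex problems [2, 3], but the explicit bounds in [4] grow linearly with the condition number $\kappa$. The recent BFGS variant in [5] uses Hessian-vector products and becomes superlinear after $\tilde O(n+\kappa)$ iterations. The method in [6] combines a superlinear bound with the linear rate of accelerated gradient descent.

Nonsmooth functions are the extreme case of poor conditioning. BFGS often converges linearly on them in practice [7], and the authors of [8] explore how it rescales such problems. However, Xie [9] has shown that BFGS with a standard line search can converge to a nonoptimal point of a convex piecewise linear function of two variables. The positive results in [9] require additional structure.

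Noise is a second difficulty. In [10, 11], the authors lengthen the differencing interval according to the noise level, and prove convergence to a neighborhood of the minimizer for smooth strongly convex functions. Irwin and Haber [1] instead replace the secant condition by a penalty, so that a new measurement is averaged with earlier ones. They call the result SP-BFGS. Their convergence theorem supposes that the inverse Hessian approximations satisfy $\psi I\preceq H_k\preceq\Psi I$. Both its iteration bound and its noise level exceed those of gradient descent by a factor of $(\Psi/\psi)^2$. The related method in [12] is analyzed through similar eigenvalue bounds. These results do not show that the penalized update learns anything useful.

### 1.1 Contributions

We prove that the penalized update learns enough to remove conditioning from the convergence rate altogether, with or without noise. To our knowledge, this is the first complexity bound for a BFGS-type method that is polynomial in $n$ and $\log(1/\varepsilon)$ on all convex functions. Throughout, complexity counts gradient evaluations and exact arithmetic operations. The paper proceeds as follows:

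1. In Section 2, we describe the noise models and recall the SP-BFGS update.
2. In Section 3, we show that a penalized update increases the distance to a solution no more than a change in step size would.
3. In Section 4, we use this observation to choose the step size and penalty parameter.
4. In Section 5, we prove linear convergence on every convex function (Theorem 1), and treat bounded gradient noise (Corollary 1 and Theorem 2). We then give a polynomial bound for the unmodified routine of [1] (Theorem 3), and recover superlinear convergence (Theorem 4).
5. Section 6 discusses limitations and open questions.

Our rate has the same order as that of the ellipsoid method [13, 14, 15], whose volume comparison we borrow. Cutting plane methods that need fewer gradients also exist [16]. What is new is that a secant update achieves such a rate. The ellipsoid method removes volume at every iteration by construction, whereas a secant update removes volume only when the gradient changes. We must show that this happens often enough, and that the solution is not discarded when it does.

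Rescaling by gradient differences in nonsmooth optimization goes back to the r-algorithm [17]. The distance to a solution in the current metric is also tracked in the analysis of the online Newton step [18], and in the analysis of BFGS in [9].

## 2 Mathematical Background

In this section, we fix notation and recall the update.

### 2.1 Problem Setup

Let $\phi:\mathbb R^n\to\mathbb R$ be convex, with a minimizer $x^\star$ and minimum value $\phi^\star$. We write $\phi_k=\phi(x_k)$, $\|v\|_A=(v^TAv)^{1/2}$, and $z^+=\max\{z,0\}$. At the iterate $x_k$, the method receives a vector $g_k$. We use two noise models. In both, the errors may be chosen by an adversary.

**Assumption 1 (Inexact Subgradients).** There is a constant $\xi\ge0$ such that, for all $k$ and all $u\in\mathbb R^n$,
$$\phi(u)\ge\phi_k+g_k^T(u-x_k)-\xi .$$

**Assumption 2 (Bounded Gradient Noise).** For all $k$, $g_k=d_k+e_k$ with $d_k\in\partial\phi(x_k)$ and $\|e_k\|_2\le\bar\epsilon_g$.

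Exact subgradients correspond to $\xi=0$. For smooth $\phi$, Assumption 2 is the model of [1]. If $\phi$ is $m$-strongly convex, then Assumption 2 implies Assumption 1 with
$$\xi=\frac{\bar\epsilon_g^2}{2m},\tag{1}$$
because $\frac m2z^2-\bar\epsilon_gz\ge-\bar\epsilon_g^2/(2m)$ for $z=\|u-x_k\|_2$.

### 2.2 The SP-BFGS Update

Given $H\succ0$, a step $s$, a gradient difference $y$, and a penalty parameter $\beta>0$, the SP-BFGS update [1] is
$$H_+=(I-\omega sy^T)H(I-\omega ys^T)+\big[\gamma+\omega(\gamma-\omega)y^THy\big]ss^T,\tag{2}$$
where
$$\gamma=\frac1{s^Ty+1/\beta},\qquad\omega=\frac1{s^Ty+2/\beta}.$$
The limit $\beta=+\infty$ is the BFGS update, and the limit $\beta=0$ is $H_+=H$. The update preserves positive definiteness under the relaxed curvature condition
$$1+\beta s^Ty>0 .\tag{3}$$
We always write $B$ for the inverse of $H$.

## 3 Geometry Of The SP-BFGS Update

In this section, we describe how (2) changes lengths and volumes. These are the only properties of the update that we use.

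**Lemma 1 (Lengths And Volumes).** *Let $H\succ0$ and $0<\beta<+\infty$, and suppose that (3) holds. Then $H_+\succ0$, every $v\in\mathbb R^n$ satisfies*
$$\|v\|_{B_+}\le\Big\|v+\frac\beta2(y^Tv)\,s\Big\|_B,\tag{4}$$
*and*
$$\frac{\det H_+}{\det H}=\frac{1+\beta\|s\|_B^2+\omega^2\big(\|s\|_B^2\|y\|_H^2-(s^Ty)^2\big)}{1+\beta s^Ty}.\tag{5}$$

*Proof.* See Appendix A. ∎

To interpret (4), take $v=x+s-u$, where $x$ is the current iterate and $u$ is a point we wish to approach. Then
$$\|x+s-u\|_{B_+}\le\|x+\mu s-u\|_B,\qquad\mu=1+\frac\beta2\,y^T(x+s-u).\tag{6}$$
Thus, taking the step $s$ and updating the metric is no worse than taking the step $\mu s$ and keeping the metric. A suitable finite penalty keeps $\mu$ close to $1$. For BFGS, where $\beta=+\infty$, the inequality gives no control.

Equation (5) shows what is gained. To first order in $\beta$, the update lowers $\log\det H$ by $\beta(s^Ty-s^TBs)$, so volume is removed when the measured curvature exceeds the model curvature.

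## 4 Algorithmic Framework

We now specify the step size and penalty parameter. Besides $x_k$ and $H_k$, the method stores one scalar $r_k>0$. Together they define the ellipsoid
$$E_k=\{u:\|u-x_k\|_{B_k}\le r_k\}.$$
We require $x^\star\in E_0$. If $\|x_0-x^\star\|_2\le R$, one may take any $r_0>0$ and $H_0=(R/r_0)^2I$.

### 4.1 Minimization Routine

> **Algorithm 1: SP-BFGS For Convex Minimization**
>
> **Input:** $x_0$, $H_0\succ0$, $r_0>0$, and $0<\tau\le1/200$. For $k=0,1,\dots$:
>
> 1. If $g_k=0$, stop.
> 2. *(Scaling)* Set $\sigma=\max\{1,\,10\tau r_k/\|g_k\|_{H_k}\}$, $H_k\gets\sigma H_k$, and $r_k\gets r_k/\sqrt\sigma$.
> 3. Set $\lambda_k=\|g_k\|_{H_k}$, $\ \alpha_k=\dfrac{\tau r_k}{\lambda_k}$, and $\beta_k=\dfrac1{8r_k\lambda_k}$.
> 4. Set $s_k=-\alpha_kH_kg_k$ and $x_{k+1}=x_k+s_k$, and obtain $g_{k+1}$.
> 5. *(Clipping)* Set $\chi_k=2\lambda_k/\max\{2\lambda_k,\|g_{k+1}\|_{H_k}\}$ and $y_k=\chi_kg_{k+1}-g_k$.
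> 6. Compute $H_{k+1}$ from $H_k,s_k,y_k,\beta_k$ by (2), and set $r_{k+1}^2=(1+\frac32\tau^2)\,r_k^2$.

The algorithm uses no function values and no estimate of the noise. If it stops, minima over iterates below refer to the iterates it has produced.

### 4.2 Choosing The Step Size $\alpha_k$ And Penalty Parameter $\beta_k$

Define
$$w_k=r_k\lambda_k,\qquad c_k=\chi_k\,\frac{g_{k+1}^Ts_k}{g_k^Ts_k}.$$
Here $w_k$ is the maximum of $g_k^T(u-x_k)$ over $u\in E_k$. When $\chi_k=1$, $c_k$ is the ratio of slopes that appears in the Wolfe condition. The definitions and the Cauchy-Schwarz inequality give
$$\|s_k\|_{B_k}=\tau r_k,\quad g_k^Ts_k=-\tau w_k,\quad\|y_k\|_{H_k}\le3\lambda_k,\quad|c_k|\le2,\quad\beta_ks_k^Ty_k=\frac\tau8(1-c_k).\tag{7}$$

Every step is thus a fixed fraction of the radius of $E_k$. In particular, steps are not shortened at a kink of $\phi$, and they may increase $\phi$. By the last identity in (7), condition (3) always holds, even if the measured curvature is negative.

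The penalty can be written as $\beta_k=\tau/(8|g_k^Ts_k|)$, and our main choice is $\tau=1/(200n)$. Each measurement then receives a weight of order $1/n$. This differs from the proposal in [1], where $\beta_k$ grows with $\|s_k\|_2$ and is tuned to the noise level.

### 4.3 The Two Safeguards

Scaling multiplies $H_k$ by a scalar, as self-scaling methods do [19], and ensures that $\alpha_k\le1/10$. It does not change $s_k$, $w_k$, $E_k$, or the quantities
$$S_k=r_k^2H_k,\qquad q_k(u)=\|x_k-u\|_{B_k}^2/r_k^2 .$$
The volume of $E_k$ is proportional to $(\det S_k)^{1/2}$.

Clipping acts only when the gradient norm more than doubles in one step. Since
$$y_k=\chi_k(g_{k+1}-g_k)+(1-\chi_k)\alpha_k^{-1}B_ks_k,$$
it has the form of Powell damping [20] towards the matrix $B_k/\alpha_k$ that generated the step. Section 5.3 removes both safeguards.

## 5 Convergence Of SP-BFGS

In this section, we show that $E_k$ retains the points that are better than all iterates, up to noise, while its volume decreases geometrically.

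### 5.1 The Influence Of The Update On $E_k$

We call a point $u$ *admissible at iteration $k$* if
$$g_k^T(x_k-u)\ge\tau w_k\Big(c_k^+-\frac1{40}\Big).\tag{8}$$
Condition (8) requires $u$ to lie some distance ahead whenever the slope at the end of the step is still strongly negative. Convexity provides this.

**Lemma 2 (Better Points Are Admissible).** *Under Assumption 1, $u$ is admissible at iteration $k$ whenever*
$$\phi(u)+2\xi\le\min\{\phi_k,\phi_{k+1}\}+\frac{\tau w_k}{40}.$$

*Proof.* See Appendix B. ∎

**Lemma 3 (Effect Of One Iteration).** *Consider iteration $k$ of Algorithm 1, with or without the scaling step.*

*(a) If $u\in E_k$ is admissible at iteration $k$, then $u\in E_{k+1}$ and*
$$q_{k+1}(u)\le q_k(u)+\tau^2\Big(\frac32-2c_k^+\Big).\tag{9}$$

*(b) If $\beta_k$ is replaced by $0$, then (a) holds with $\frac{21}{20}$ in place of $\frac32$ in (9), and $\log\det S_{k+1}-\log\det S_k\le\frac32n\tau^2$.*

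*(c) If $\alpha_k\le1/10$, then*
$$\log\det S_{k+1}-\log\det S_k\le\frac32n\tau^2+\frac\tau8\Big(c_k-\frac78\Big).\tag{10}$$

*Proof.* See Appendix C. ∎

The bounds (9) and (10) complement each other. If $c_k$ is small, the step has measured curvature and volume is removed. If $c_k$ is large, the iterate has moved closer to every admissible point of $E_k$. As $q_k(u)$ cannot become negative, the second case cannot occur too often.

**Lemma 4 (The Wolfe Condition Holds On Average).** *Run Algorithm 1 with $\tau=1/(200n)$. Let $U\subseteq E_0$ be a nonempty set whose points are admissible at iterations $0,\dots,N-1$. Then $U\subseteq E_N$,*
$$\sum_{k<N}c_k\le\frac34N+\frac1{2\tau^2},\tag{11}$$
*and*
$$\Big(\frac{\operatorname{vol}E_N}{\operatorname{vol}E_0}\Big)^{1/n}<t_N:=\exp\Big(7-\frac N{50000\,n^2}\Big).\tag{12}$$

*Proof.* See Appendix D. ∎

Irwin and Haber argued that the Wolfe condition should not be enforced when gradients are noisy. Inequality (11) shows that, with our parameters, it holds on average without being enforced.

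### 5.2 Minimization Of Convex Functions

We can now state the main result. Let $V=\max_{E_0}\phi-\phi^\star$.

**Theorem 1 (Linear Convergence On Every Convex Function).** *Suppose that Assumption 1 holds and $x^\star\in E_0$. Then Algorithm 1 with $\tau=1/(200n)$ satisfies, for every $N\ge0$,*
$$\min_{k\le N}\phi_k-\phi^\star\le2\xi+V\exp\Big(7-\frac N{50000\,n^2}\Big).$$

*Proof.* See Appendix E. ∎

The convergence factor depends on the dimension alone. The theorem applies, for example, to the functions on which BFGS fails in [9].

The requirement $x^\star\in E_0$ can be removed by restarting. Let run $i$ start from the ball of radius $\exp(2^i)$ about $x_0$, and last for $50000n^2(7+2^{i+1})$ iterations. For large $i$, this ball contains $x^\star$. Inequality (16) in Appendix E then compares the best iterate with points within distance $2\exp(-2^i)$ of $x^\star$. As $\phi$ is Lipschitz near $x^\star$, the error is at most $2\xi+O(\exp(-2^i))$ after $O(n^22^i)$ iterations in total.

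Combining Theorem 1 with (1) gives the following result, which includes the setting of [1].

**Corollary 1 (Strongly Convex Functions With Bounded Noise).** *Suppose that $\phi$ is $m$-strongly convex, Assumption 2 holds, and $x^\star\in E_0$. Then Algorithm 1 with $\tau=1/(200n)$ satisfies*
$$\min_{k\le N}\phi_k-\phi^\star\le\frac{\bar\epsilon_g^2}m+Vt_N .$$

If $\nabla\phi$ is $M$-Lipschitz and $E_0$ is a ball of radius $R$, then $V\le2MR^2$. Hence, $M$ enters the iteration count only through a logarithm, and it does not enter the noise level at all. The noise is not required to be small.

The noise level is within a factor of two of what gradients can certify. Indeed, fix $z$ with $\|z\|_2=\bar\epsilon_g/m$. The measurements $g(x)=mx$ are consistent with both $\frac m2\|x-z\|_2^2$ and $\frac m2\|x+z\|_2^2$, and every point has an optimality gap of at least $\bar\epsilon_g^2/(2m)$ for one of them.

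Like the experiments in [1], these results concern the best iterate. If function values are available with error at most $\bar\epsilon_f$, then returning the iterate with the lowest measured value adds at most $2\bar\epsilon_f$ to each bound.

Without strong convexity, the effect of bounded noise is governed by the size of the sublevel sets.

**Theorem 2 (Convex Functions With Bounded Noise).** *Suppose that Assumption 2 holds and $x^\star\in E_0$. Let $\Delta>0$ satisfy*
$$320\,\bar\epsilon_g\|x-x^\star\|_2\le\Delta\quad\text{whenever}\quad\phi(x)\le\phi^\star+\Delta .\tag{13}$$
*Then Algorithm 1 with $\tau=1/(200n)$ satisfies $\min_{k\le N}\phi_k-\phi^\star\le\Delta$ as soon as $320Vt_N\le\Delta$.*

*Proof.* See Appendix F. ∎

For instance, if $\phi(x)-\phi^\star\ge320\bar\epsilon_g\|x-x^\star\|_2$ for all $x$, then (13) holds for every $\Delta$. The best value then converges linearly to the exact minimum, although the noise never decreases.

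### 5.3 Removing The Safeguards

We next consider the minimization routine of [1] with no modification,
$$x_{k+1}=x_k-\alpha_kH_kg_k,\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,$$
with $H_{k+1}$ given by (2). We keep $\lambda_k$, $\alpha_k$, the recursion for $r_k$, and the stopping rule of Algorithm 1. The penalty parameter is now
$$\beta_k=\begin{cases}1/(8r_k\lambda_k)&\text{if }\|g_{k+1}\|_{H_k}\le2\lambda_k\text{ and }g_{k+1}^Ts_k\ge\frac56g_k^Ts_k,\\[2pt]0&\text{otherwise.}\end{cases}\tag{14}$$

**Theorem 3 (Polynomial Complexity Of Unmodified SP-BFGS).** *Suppose that Assumption 1 holds, $\|x_0-x^\star\|_2\le R$, and*
$$\phi(x)-\phi^\star\le\bar V\max\Big\{1,\frac{\|x-x^\star\|_2^2}{4R^2}\Big\}\qquad\text{for all }x.\tag{15}$$
*Given $0<\varepsilon<\bar V$, set*
$$\ell=\Big\lceil\log\frac{\bar V}\varepsilon\Big\rceil,\qquad\tau=\frac1{2\cdot10^6\,n^2\ell},\qquad r_0^2=\varepsilon e^{-18\ell},\qquad H_0=\frac{R^2}{r_0^2}I .$$
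*Then SP-BFGS with the penalty (14) satisfies $\min_{k\le N}\phi_k-\phi^\star\le2\xi+\varepsilon$ for*
$$N=12\ell/\tau^2=O(n^4\ell^3).$$

*Proof.* See Appendix G. ∎

Condition (15) holds for some $\bar V$ whenever $\phi$ or $\nabla\phi$ is globally Lipschitz. Thus, a choice of initial matrix, step sizes, and penalty parameters is enough to make the routine of [1] polynomial. The large initial matrix takes the place of scaling. Skipped updates take the place of clipping, and they account for the higher degree of the polynomial.

### 5.4 Recovering Superlinear Convergence

Finally, we show that the matrix built by Algorithm 1 can be passed unchanged to BFGS. Suppose that gradients are exact, $mI\preceq\nabla^2\phi\preceq MI$, and $\nabla^2\phi$ is $\Lambda$-Lipschitz. Let $\kappa=M/m$ and $\|x_0-x^\star\|_2\le R$. Choose
$$0<\varepsilon\le\min\Big\{mR^2,\frac{m^3}{2\Lambda^2\kappa^2}\Big\},\qquad\eta=\frac\varepsilon{8000n},\qquad\ell=\log\frac{4MR^2}\eta .$$

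**Theorem 4 (Superlinear Convergence After Logarithmic Time).** *In this setting, run Algorithm 1 with $\tau=1/(200n)$, $r_0^2=\eta e^{-14-\ell}$, and $H_0=(2R/r_0)^2I$. Let $K$ be the first index with $w_K\le\varepsilon$. From iteration $K$ onwards, omit the safeguards, set $\beta_k=+\infty$, and use an Armijo-Wolfe line search whose Armijo constant is below $1/2$. Then*
$$K\le60000\,n^2\ell,\qquad B_K\preceq\nabla^2\phi(x^\star),$$
*and*
$$\phi_{K+j}-\phi^\star\le\varepsilon\Big(\frac{Cn\ell}j\Big)^j\qquad\text{for all }j\ge1,$$
*where $C$ depends only on the line search constants.*

*Proof.* See Appendix H. ∎

Every problem constant other than $n$ enters the starting time through a logarithm, whereas the starting times in [4, 5] grow linearly with $\kappa$. The second phase of the proof relies on [4]. One could get a similar bound by following the ellipsoid method with a fresh run of BFGS. Here, both phases use the single recursion (2), and the matrix is never reset or rescaled.

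## 6 Final Remarks

In this paper, we proved that SP-BFGS converges linearly on every convex function with a minimizer, at a rate that depends only on the dimension, down to a level set by the gradient noise. A finite penalty limits how much an update can distort the distance to a solution, and convexity forces the steps to measure curvature on average.

The results are theoretical. We have not optimized the constants, and we do not expect these worst case parameters to compete with standard BFGS on easy problems. Three questions remain open. We do not know whether the unmodified routine can attain the bound of Theorem 1, or whether a secant method can reduce $n^2$ to $n$. It would also be valuable to obtain Theorems 1 and 4 from a single rule with no switch.

## References

1. Irwin, B., Haber, E.: Secant penalized BFGS: a noise robust quasi-Newton method via penalizing the secant condition. arXiv:2010.01275
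2. Powell, M.J.D.: Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Nonlinear Programming, SIAM-AMS Proc. 9 (1976)
3. Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. 26 (1989)
4. Jin, Q., Jiang, R., Mokhtari, A.: Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. arXiv:2404.16731
5. Kumada, J., Marumo, N., Takeda, A.: Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence. arXiv:2612.45875
6. Mokhtari, A., Patitucci, F.: Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608
7. Lewis, A.S., Overton, M.L.: Nonsmooth optimization via quasi-Newton methods. Math. Program. 141 (2013)
8. Guo, J., Lewis, A.S.: Rescaling nonsmooth optimization using BFGS and Shor updates. arXiv:1802.06453
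9. Xie, Y.: BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599
10. Xie, Y., Byrd, R.H., Nocedal, J.: Analysis of the BFGS method with errors. SIAM J. Optim. 30 (2020)
11. Shi, H.-J.M., Xie, Y., Byrd, R.H., Nocedal, J.: A noise-tolerant quasi-Newton algorithm for unconstrained optimization. SIAM J. Optim. 32 (2022)
12. Berglund, E., Zhang, J., Johansson, M.: Soft quasi-Newton: guaranteed positive definiteness by relaxing the secant constraint. arXiv:2403.02448
13. Yudin, D.B., Nemirovski, A.S.: Informational complexity and efficient methods for the solution of convex extremal problems. Ekonomika i Matematicheskie Metody 12 (1976)
14. Shor, N.Z.: Cut-off method with space extension in convex programming problems. Cybernetics 13 (1977)
15. Goffin, J.-L.: Convergence rates of the ellipsoid method on general convex functions. Math. Oper. Res. 8 (1983)
16. Vaidya, P.M.: A new algorithm for minimizing convex functions over convex sets. Math. Program. 73 (1996)
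17. Shor, N.Z., Zhurbenko, N.G.: A minimization method using the operation of extension of the space in the direction of the difference of two successive gradients. Cybernetics 7 (1971)
18. Hazan, E., Agarwal, A., Kale, S.: Logarithmic regret algorithms for online convex optimization. Mach. Learn. 69 (2007)
19. Oren, S.S., Luenberger, D.G.: Self-scaling variable metric (SSVM) algorithms, Part I. Management Sci. 20 (1974)
20. Powell, M.J.D.: Algorithms for nonlinear constraints that use Lagrangian functions. Math. Program. 14 (1978)

## Appendix A: Proof Of Lemma 1

Put $a=s^Ty$, $b=1/\beta$, and $P=I-\omega sy^T$. By (3), $\gamma$ and $\omega$ are positive. Since $\gamma-\omega=b\gamma\omega$, the update is
$$H_+=PHP^T+d\,ss^T,\qquad d=b\gamma\big(\beta+\omega^2\|y\|_H^2\big)>0 .$$
The identity $\omega(1+\beta a/2)=\beta/2$ shows that $P$ is invertible, with $P^{-1}=I+\frac\beta2sy^T$. Hence $H_+\succeq PHP^T\succ0$. Inverting gives $B_+\preceq P^{-T}BP^{-1}$, which is (4).

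Next, $\det P=1-\omega a$ and $P^{-1}s=s/(1-\omega a)$. The determinant formula for a rank one update gives
$$\frac{\det H_+}{\det H}=(\det P)^2\big(1+d\|P^{-1}s\|_B^2\big)=(1-\omega a)^2+d\|s\|_B^2 .$$
Using $4b(a+b)=(a+2b)^2-a^2$, we have
$$(1-\omega a)^2=4b^2\omega^2=b\gamma(1-\omega^2a^2).$$
Substituting this expression and $b\gamma=1/(1+\beta a)$ yields (5).

## Appendix B: Proof Of Lemma 2

Let $A=g_k^T(x_k-u)+\tau w_k/40$. Assumption 1 at $x_k$, followed by the hypothesis on $u$, gives
$$A\ge\phi_k-\phi(u)-\xi+\frac{\tau w_k}{40}\ge\phi_k-\min\{\phi_k,\phi_{k+1}\}+\xi .$$
In particular, $A\ge0$. Assumption 1 at $x_{k+1}$, applied to the point $x_k$, gives
$$-g_{k+1}^Ts_k\le\phi_k-\phi_{k+1}+\xi\le A .$$
By (7), $\tau w_kc_k=-\chi_kg_{k+1}^Ts_k$. As $0<\chi_k\le1$, it follows that $\tau w_kc_k^+\le A$, which is (8).

## Appendix C: Proof Of Lemma 3

(a) Let $\mu=1+\frac{\beta_k}2y_k^T(x_{k+1}-u)$. Since $u\in E_k$, we have $\|x_{k+1}-u\|_{B_k}\le(1+\tau)r_k$. By (7),
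$$|\mu-1|\le\frac{3\lambda_k(1+\tau)r_k}{16r_k\lambda_k}\le\frac15 .$$
We apply (6), expand the square using $B_ks_k=-\alpha_kg_k$, and use (8) together with $\alpha_k\tau w_k=\tau^2r_k^2$. This gives
$$\begin{aligned}\Big(1+\frac32\tau^2\Big)q_{k+1}(u)&\le q_k(u)-\frac{2\mu\alpha_k}{r_k^2}\,g_k^T(x_k-u)+\mu^2\tau^2\\&\le q_k(u)+\tau^2\Big(\mu^2-2\mu c_k^++\frac\mu{20}\Big).\end{aligned}$$
We claim that $\mu^2+2(1-\mu)c_k^+\le\frac{36}{25}$. If $\mu\ge1$, the left side is at most $\mu^2$. If $\mu<1$, it is at most $\mu^2+4(1-\mu)=(2-\mu)^2$, because $c_k^+\le2$. The claim follows from $|\mu-1|\le\frac15$.

Since $\frac{36}{25}+\frac3{50}=\frac32$, we obtain
$$\Big(1+\frac32\tau^2\Big)q_{k+1}(u)\le q_k(u)+\tau^2\Big(\frac32-2c_k^+\Big).$$
The right side is at most $1+\frac32\tau^2$, so $u\in E_{k+1}$. The left side is at least $q_{k+1}(u)$, which proves (9).

(b) Now $H_{k+1}=H_k$, so the same calculation applies with $\mu=1$. Moreover, $S_{k+1}=(1+\frac32\tau^2)S_k$.

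(c) Put $\theta=\tau/8$ and $z=\beta_ks_k^Ty_k=\theta(1-c_k)$, so that $-\theta\le z\le3\theta$. Since $\omega_k=\beta_k/(2+z)$, (7) gives
$$\beta_k\|s_k\|_{B_k}^2=\theta\alpha_k\le\frac\theta{10},\qquad\omega_k\|s_k\|_{B_k}\|y_k\|_{H_k}\le\frac{3\theta}{2-\theta}\le2\theta .$$
We have $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. Therefore, the logarithm of the ratio in (5) is at most
$$\frac\theta{10}+4\theta^2-\theta(1-c_k)+9\theta^2\le\theta\Big(c_k-\frac78\Big),$$
where we used $13\theta\le1/40$. The growth of $r_k^2$ adds at most $\frac32n\tau^2$ to $\log\det S_k$, which proves (10).

## Appendix D: Proof Of Lemma 4

Lemma 3(a) and induction give $U\subseteq E_k$ for all $k\le N$. Fix $u\in U$ and sum (9) over $k<N$. As $q_0(u)\le1$ and $q_N(u)\ge0$, we obtain (11).

Scaling ensures $\alpha_k\le1/10$, so we may also sum (10). With (11) and $\tau=1/(200n)$, this gives
$$\begin{aligned}\log\frac{\det S_N}{\det S_0}&\le\frac32n\tau^2N-\frac{\tau N}{64}+\frac1{16\tau}\\&=\frac{25n}2-\Big(\frac1{64}-\frac3{400}\Big)\frac N{200n}\le\frac{25n}2-\frac N{25000\,n}.\end{aligned}$$
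Dividing by $2n$ and exponentiating yields (12).

## Appendix E: Proof Of Theorem 1

If $t_N\ge1$, the claim follows from $x_0\in E_0$. Otherwise, let
$$U=(1-t_N)x^\star+t_NE_0\subseteq E_0 .$$
Then $\operatorname{vol}U=t_N^n\operatorname{vol}E_0$, and convexity gives $\max_U\phi\le\phi^\star+t_NV$. It therefore suffices to prove
$$\min_{k\le N}\phi_k\le\max_U\phi+2\xi .\tag{16}$$

Suppose that (16) fails. Then $g_k\ne0$ for all $k\le N$, since $g_k=0$ would imply $\phi_k\le\phi^\star+\xi$. By Lemma 2, every point of $U$ is admissible at iterations $0,\dots,N-1$. Lemma 4 now gives
$$\operatorname{vol}U\le\operatorname{vol}E_N<t_N^n\operatorname{vol}E_0=\operatorname{vol}U,$$
which is a contradiction.

## Appendix F: Proof Of Theorem 2

Put $\delta=1/320$ and $\Delta_k=\phi_k-\phi^\star$. If $t_N\ge1$, then $\Delta_0\le V\le\Delta$. Otherwise, define $U$ as in Appendix E, and suppose that $\Delta_k>\Delta$ for all $k\le N$.

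Each $u\in U$ satisfies $\phi(u)-\phi^\star\le\delta\Delta$, and so $\bar\epsilon_g\|u-x^\star\|_2\le\delta\Delta$ by (13). By convexity, (13) also applies to the point $x^\star+(\Delta/\Delta_k)(x_k-x^\star)$. This gives $\bar\epsilon_g\|x_k-x^\star\|_2\le\delta\Delta_k$. The subgradient inequality and Assumption 2 then imply
$$g_k^T(x_k-u)\ge\Delta_k-\delta\Delta-\delta(\Delta_k+\Delta)\ge(1-3\delta)\Delta_k,$$
$$-g_{k+1}^Ts_k\le\Delta_k-\Delta_{k+1}+\delta(\Delta_k+\Delta_{k+1})\le(1+\delta)\Delta_k .$$
The first bound shows that $g_k\ne0$. The second shows that $\tau w_kc_k^+\le(1+\delta)\Delta_k$. Together with $c_k^+\le2$, they give
$$g_k^T(x_k-u)\ge(1-4\delta)\tau w_kc_k^+\ge\tau w_k(c_k^+-8\delta).$$
As $8\delta=1/40$, every point of $U$ is admissible at iterations $0,\dots,N-1$. Lemma 4 gives the same contradiction as in Appendix E.

## Appendix G: Proof Of Theorem 3

Suppose that $\phi_k>\phi^\star+2\xi+\varepsilon$ for all $k\le N$. In particular, $g_k\ne0$. Define $\chi_k$ and $c_k$ as in Section 4, and divide the iterations $k<N$ into three classes:

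- *Jumps*, where $\|g_{k+1}\|_{H_k}>2\lambda_k$. Their number is $N_J$.
- *Flat steps*, which are not jumps and have $c_k>5/6$. Their number is $N_F$.
- *Applied updates*, which are all the others. Their number is $N_A$.

The first two classes have $\beta_k=0$. The third has $\chi_k=1$ and $c_k\le5/6$, and its update is that of Algorithm 1. Thus, Lemma 3 covers every iteration. Put $L=20n\ell$.

**Step 1: There are few applied updates.** The set $U=(1-e^{-\ell})x^\star+e^{-\ell}E_0$ is a ball of radius $Re^{-\ell}$ that contains $x^\star$ and lies in $E_0$. By (15) and convexity, $\phi\le\phi^\star+\varepsilon$ on $U$. Lemma 2 and Lemma 3(a,b) give $U\subseteq E_k$ for all $k\le N$. Hence,
$$w_k\ge g_k^T(x_k-x^\star)\ge\phi_k-\phi^\star-\xi\ge\varepsilon .\tag{17}$$
As $\frac32\tau^2N=18\ell$, we have $r_k^2\le\varepsilon$. It follows that $\alpha_k=\tau r_k^2/w_k\le\tau<1/10$.

By Lemma 3(b,c), each iteration adds at most $\frac32n\tau^2$ to $\log\det S_k$, and each applied update improves this bound by at least $\tau/192$. Therefore,
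$$\log\frac{\det S_k}{\det S_0}\le18n\ell\quad(k\le N),\qquad-2n\ell\le\log\frac{\det S_N}{\det S_0}\le18n\ell-\frac{\tau N_A}{192},$$
where the lower bound follows from $U\subseteq E_N$. Consequently,
$$N_A\le192L/\tau .\tag{18}$$

**Step 2: The numbers $w_k$ have a bounded range.** Every semi-axis of $E_k$ is at least $Re^{-\ell}$, because $U\subseteq E_k$. By Step 1, their product is at most $R^ne^{9n\ell}$. The largest is therefore at most $Re^{(10n-1)\ell}$, and every point of $E_k$ is within twice this distance of $x^\star$. Assumption 1 and (15) give
$$w_k\le\max_{E_k}\phi-\phi_k+\xi\le\max_{E_k}\phi-\phi^\star\le\bar Ve^{(20n-2)\ell}\le\varepsilon e^L .$$
With (17), this shows that $|\log(w_j/w_k)|\le L$ for all $j,k\le N$.

**Step 3: There are few flat steps.** Apply Lemma 3(a,b) with $u=x^\star$. A flat step lowers $q_k(x^\star)$ by at least $(\frac53-\frac{21}{20})\tau^2\ge\frac35\tau^2$. Any other step raises it by at most $\frac32\tau^2$. Since $q_0(x^\star)\le1$ and $q_N(x^\star)\ge0$,
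$$N_F\le\frac52(N_J+N_A)+\frac2{\tau^2}.\tag{19}$$

**Step 4: There are few jumps.** When $\beta_k=0$, we have $w_{k+1}\ge r_k\|g_{k+1}\|_{H_k}$. Hence, $w_{k+1}\ge2w_k$ after a jump. After a flat step, the Cauchy-Schwarz inequality gives $w_{k+1}\ge c_kw_k\ge e^{-1/5}w_k$. After an applied update, Step 2 gives $w_{k+1}\ge e^{-L}w_k$. Multiplying these bounds yields
$$N_J\log2-\frac{N_F}5-LN_A\le\log\frac{w_N}{w_0}\le L .$$
Substituting (19) and using $\log2-\frac12>\frac16$, we find
$$N_J\le3N_A+6L(N_A+1)+\frac{12}{5\tau^2}.\tag{20}$$

**Step 5: Contradiction.** By (19), (20), and $L\ge20$,
$$N\le\frac72(N_J+N_A)+\frac2{\tau^2}\le22L(N_A+1)+\frac{11}{\tau^2}.$$
By (18) and the choice of $\tau$,
$$22L(N_A+1)\le\frac{22\cdot193\,L^2}\tau=\frac{1698400\,n^2\ell^2}\tau<\frac\ell{\tau^2}.$$
Thus $N<(\ell+11)/\tau^2\le12\ell/\tau^2=N$, which is impossible.

## Appendix H: Proof Of Theorem 4

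Let $G=\nabla^2\phi(x^\star)$ and $U=\{u:\|u-x^\star\|_G^2\le\eta\}$. Note that $\eta=\tau\varepsilon/40$ and $\ell\ge\log32000>10$.

Every $u\in U$ satisfies $\|u-x^\star\|_2\le\sqrt{\eta/m}\le\min\{R,m/\Lambda\}$. Hence $U\subseteq E_0$, and $\nabla^2\phi\preceq G+mI\preceq2G$ on $U$. Taylor's theorem gives $\phi\le\phi^\star+\eta$ on $U$.

For $k<K$ we have $\eta<\tau w_k/40$, so all points of $U$ are admissible by Lemma 2. The set $U$ contains a ball of radius $\sqrt{\eta/M}=2Re^{-\ell/2}$, and $E_0$ is a ball of radius $2R$. Lemma 4 therefore gives $e^{-\ell/2}<t_k$ for every $k\le K$. It follows that
$$K<50000\,n^2(7+\ell/2)\le60000\,n^2\ell .$$

This bound implies $\frac32\tau^2K\le14+\ell$, and so $r_k^2\le\eta$ for $k\le K$. For $k<K$, we then have $\tau r_k^2/w_k\le\tau\eta/\varepsilon<1/10$, so scaling never changes $H_k$. In particular, $r_K\ge r_0$.

Lemma 4 also gives $U\subseteq E_K$. As $x^\star\in E_K$, convexity shows that $\phi_K-\phi^\star\le w_K\le\varepsilon$. If $\|z\|_G^2=\eta$, then both $x^\star+z$ and $x^\star-z$ lie in $E_K$, so $\|z\|_{B_K}^2\le r_K^2\le\eta$. This proves $B_K\preceq G\preceq MI$. Moreover, (12) and $r_K\ge r_0$ give
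$$\log\det(MH_K)\le\log\det(MH_0)+14n=n(2\ell+28)\le5n\ell .\tag{21}$$

We now use Theorem 6.4 of [4], in the following form obtained by bounding its logarithmic term through $\log z\le z$. Let $D(X)=\operatorname{Tr}X-n-\log\det X$. Under the hypotheses of Section 5.4, BFGS with an Armijo-Wolfe line search, started from any $x_K$ and $B_K\succ0$, satisfies
$$\frac{\phi_{K+j}-\phi^\star}{\phi_K-\phi^\star}\le\left(\frac{C'\big[D(G^{-1/2}B_KG^{-1/2})+(1+\zeta)D(B_K/M)+\zeta\kappa\big]}j\right)^j .$$
Here $\zeta=\Lambda m^{-3/2}\sqrt{2(\phi_K-\phi^\star)}$, and $C'$ depends only on the line search constants.

Since $B_K\preceq G\preceq MI$, both matrices to which $D$ is applied have trace at most $n$. Both values of $D$ are therefore at most $\log\det(MH_K)$, which is bounded in (21). The choice of $\varepsilon$ gives $\zeta\le1/\kappa$. The quantity in square brackets is thus at most $15n\ell+1\le16n\ell$, and the theorem follows with $C=16C'$.
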